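\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\sF}{\overline{\mathbf{F}}}
\newcommand{\sG}{\overline{\mathbf{G}}}
\newcommand{\oF}{\overline{F}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{o_{\mathbf{p}}}
\newcommand{\Op}{O_{\mathbf{p}}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\ca}{\check{\alpha}}
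\newcommand{\hg}{\widehat{\gamma}_{1}}

\begin{document}

\begin{center}
{\Large\textbf{Efficient estimation of the extreme value index under arbitrary
random right-truncation and application}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We estimate the extreme value index of a randomly right-truncated
heavy-tailed variable by solving one monotone equation, which involves a single
sample fraction. In the Gaussian approximation of the estimator, the truncating
variable contributes neither a random term nor a bias term. The asymptotic
variance is smaller than those of the two-Hill estimator with a common fraction
and of the Lynden-Bell integral estimator, and it equals the efficiency bound
for a known truncation distribution. Under a von Mises condition on the variable
of interest, asymptotic normality and efficiency hold for every truncation
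distribution with unbounded support, however light or irregular its tail. We
also determine the minimax rate for every such distribution and attain it with a
data-driven threshold. An application to the excess-of-loss reinsurance premium
is given.

\section{\textbf{Introduction}}\label{sec1}

\noindent Consider two independent positive random variables (rv's) $\bX$ and
$\bY$, with distribution functions (df's) $\bF$ and $\bG$, and a sampling scheme
that records a copy of $(\bX,\bY)$ only if $\bX\le\bY$. Throughout, $\bF$ is
continuous and $\sF:=1-\bF$ satisfies
\begin{equation}\label{RV}
\lim_{x\to\infty}\sF(sx)/\sF(x)=s^{-1/\gamma_1},\qquad s>0.
\end{equation}
The parameter of interest is $\gamma_1>0$, or equivalently $\alpha:=1/\gamma_1$.
Our only standing assumption on $\bG$ is that $\sG(y):=1-\bG(y)>0$ for all
finite $y$. It cannot be dropped, because the data carry no information on
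$\gamma_1$ when $\bY$ is bounded. Atoms of $\bG$ are allowed, including one at
$+\infty$.

We work conditionally on the number $n$ of recorded pairs. The observations
$(X_i,Y_i)$, $1\le i\le n$, are then independent copies of a pair $(X,Y)$
distributed as $(\bX,\bY)$ given $\bX\le\bY$. With $p:=\PP(\bX\le\bY)$, we have
\[
\oF(x):=\PP(X>x)=\frac1p\int_x^\infty\sG\,d\bF,\qquad
C(x):=\PP(X\le x<Y)=\frac1p\,\bF(x)\sG(x).
\]
If, moreover,
\begin{equation}\label{RVG}
\lim_{y\to\infty}\sG(sy)/\sG(y)=s^{-1/\gamma_2},\quad s>0,\quad
\text{for some }0<\gamma_2<\infty,
\end{equation}
then $X$ and $Y$ have extreme value indices
$\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $\gamma_2$.\medskip

\noindent Two approaches have been developed, both under \eqref{RVG}. Gardes and
Stupfler (2015) inserted Hill estimators of $\gamma$ and $\gamma_2$, based on $k$
and $k'$ top observations, into $1/\gamma_1=1/\gamma-1/\gamma_2$. They proved
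asymptotic normality when one fraction is negligible with respect to the other.
For $k=k'$, the main theorem of Benchaira, Meraghni and Necir (2015) states that
this two-Hill estimator satisfies
\begin{equation}\label{BMN}
\sqrt k\,(\hg^{\,GS}-\gamma_1)=c\,Z(W_1)-c_2\,Z(W_2)+\text{bias}+\op(1),\qquad
Z(W):=\int_0^1\frac{W(s)}{s}\,ds-W(1),
\end{equation}
where $c:=\gamma_1^2/\gamma$, $c_2:=\gamma_1^2/\gamma_2$, and the Wiener
processes $W_1,W_2$ come from the $X_i$ and the $Y_i$ respectively. Stupfler
(2019) revisited the estimator through a general joint limit theorem for Hill
estimators. These results need second-order conditions on both observed margins.
The bias, and hence the admissible size of $k$, therefore depends on how close
the nuisance df $\bG$ is to a Pareto df.

The second approach computes the Hill functional of the product-limit estimator
of $\bF$ (Worms and Worms, 2016; Benchaira et al., 2016a). It has kernel,
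reduced-bias and semiparametric versions (Benchaira et al., 2016b; Haouas et al.,
2019; Mancer et al., 2022). Here the bias comes from $\bF$ only, but the theory
requires $\gamma_1<\gamma_2$, and the variance of the basic estimator explodes as
$\gamma_1\uparrow\gamma_2$. We are not aware of a limit theorem that covers
light-tailed truncation, or of a lower bound for the estimation of $\gamma_1$ in
this model.\medskip

\noindent We proceed differently. For a threshold $u$, let $k(u)$ be the number
of $X_i>u$ and put
\[
H(u):=\frac1{k(u)}\sum_{i:X_i>u}\log\frac{X_i}{u}.
\]
Let $S_1,\dots,S_m$, $m=m(u)$, be the values $\log(Y_i/u)$ over the risk set
$\{i:X_i\le u<Y_i\}$. They form a sample from the survival function
$g_u(t):=\sG(ue^t)/\sG(u)$, and for high thresholds $m(u)$ is much larger than
$k(u)$. If $\bF$ is exactly Pareto above $u$, the terms of $H(u)$ have a density
proportional to $e^{-\alpha t}g_u(t)$. We therefore match $H(u)$ with
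\begin{equation}\label{Mn}
M_n(a;u):=\frac{\sum_{j}\int_0^{S_j}te^{-at}dt}{\sum_{j}\int_0^{S_j}e^{-at}dt}
=\frac1a-\frac{\sum_{j}S_je^{-aS_j}}{\sum_{j}(1-e^{-aS_j})},\qquad a>0.
\end{equation}
This function of $a$ is continuous and decreases strictly to $0$, its derivative
being minus a variance. We define
\begin{equation}\label{est}
\ha(u):=\inf\{a>0:M_n(a;u)\le H(u)\},\qquad \hg:=1/\ha(X_{n-k:n}),
\end{equation}
where $X_{1:n}\le\dots\le X_{n:n}$ are the ordered $X_i$, and $\ha(u):=0$ if
$k(u)m(u)=0$. Without truncation ($\bY=\infty$), $\hg$ is Hill's estimator.

When all the $S_j$ are equal, $M_n(a;u)=H(u)$ is the truncated Pareto likelihood
equation of Aban et al.\ (2006), studied further by Beirlant et al.\ (2016). The
use of risk sets goes back to Lynden-Bell (1971) and Woodroofe (1985). What makes
their combination work is that the error made in estimating $g_u$ is negligible
whatever $\bG$ is.\medskip

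\noindent Section \ref{sec2} contains the limit theorems and the optimality
results. Section \ref{sec3} compares them with earlier work, and Section
\ref{sec4} treats the reinsurance premium. The proofs are in Section \ref{sec5}.
They rely on four lemmas established in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent In what follows, $k=k_n$ is a sequence of integers with $k\to\infty$
and $k/n\to0$, $U:=(1/\oF)^{\leftarrow}$ and $u_n:=U(n/k)$. We start with
heavy-tailed truncation and impose the usual second-order condition on $\bF$
alone: for $x>0$,
\begin{equation}\label{SO}
\lim_{t\to\infty}\frac1{\bA(t)}\left(\frac{\sF(tx)}{\sF(t)}-x^{-1/\gamma_1}\right)
=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1}.
\end{equation}
Here $\tau_1\le0$, the case $\tau_1=0$ being read by continuity, and $\bA$ has
constant sign and tends to $0$, with $|\bA|$ regularly varying.

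\begin{theorem}\label{T1}
Under \eqref{RV} and \eqref{RVG}, with any $\gamma_1,\gamma_2>0$, we have
$\hg\toP\gamma_1$. If also \eqref{SO} holds and $\sqrt k\,\bA(u_n)=O(1)$, then, on
a suitable probability space, there is a standard Wiener process $W_1$ such that
\[
\sqrt k\,(\hg-\gamma_1)=c\,Z(W_1)
+\frac{1-\tau_1}{(1-\tau_1\gamma/\gamma_1)^2}\sqrt k\,\bA(u_n)+\op(1).
\]
\end{theorem}

\noindent As in \eqref{BMN}, $W_1$ is the limit of the tail empirical process of
the $X_i$. The process $W_2$ has disappeared, and so have the second-order
condition on the truncating variable and the tail copula.

\begin{corollary}\label{C1}
If, in addition, $\sqrt k\,\bA(u_n)\to\lambda$, then
\[
\sqrt k\,(\hg-\gamma_1)\toD
\mathcal N\left(\frac{\lambda(1-\tau_1)}{(1-\tau_1\gamma/\gamma_1)^2},\;
\gamma_1^2\Big(1+\frac{\gamma_1}{\gamma_2}\Big)^2\right).
\]
\end{corollary}

\noindent We now drop \eqref{RVG}. A light-tailed $\bY$ lets us see $\bF$ only on
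short intervals above the threshold, so we use a condition on the density.
Assume that, on some half-line $[x_0,\infty)$, $\bF$ has a density proportional to
\begin{equation}\label{VM}
x^{-1-\alpha}\exp\left(-\int_{x_0}^x\frac{\varepsilon(z)}{z}\,dz\right),\qquad
|\varepsilon|\le\eta,
\end{equation}
where $\eta\ge0$ is nonincreasing and tends to $0$. This von Mises condition
holds for the Pareto, Burr, Fr\'echet and log-gamma models. Let $\nu(u)$ and
$\sigma^2(u)$ be the mean and the variance of $\log(X/u)$ given $X>u$, and set
\[
\psi_u(x):=\Big(\log\frac xu-\nu(u)\Big)\one(x>u),\qquad I_n:=k\sigma^2(u_n),\qquad
Z_n:=\frac1{\sqrt{I_n}}\sum_{i=1}^n\psi_{u_n}(X_i).
\]
Under \eqref{RVG} we have $I_n\sim k\gamma^2$. In general $I_n$ may be of smaller
order than $k$.

\begin{theorem}\label{T2}
Assume \eqref{VM} and let $\bG$ be arbitrary. If $I_n\to\infty$, then there are
rv's $a_n$ with $|a_n-\alpha|\le\eta(X_{n-k:n})$ such that
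\[
\gamma_1^{-2}\sqrt{I_n}\,(\hg-1/a_n)=Z_n+\op(1)\toD\mathcal N(0,1).
\]
\end{theorem}

\noindent Confidence intervals can thus be built without knowing the type of
truncation. Put
\[
\widehat\sigma^2:=\frac1k\sum_{i=1}^k
\Big(\log\frac{X_{n-i+1:n}}{X_{n-k:n}}-H(X_{n-k:n})\Big)^2 .
\]

\begin{corollary}\label{C2}
Suppose that either
\begin{enumerate}
\item[(a)] \eqref{RVG} and \eqref{SO} hold and $\sqrt k\,\bA(u_n)\to0$, or
\item[(b)] \eqref{VM} holds, $I_n\to\infty$ and $\sqrt{I_n}\,\eta(u_n/2)\to0$.
\end{enumerate}
Then $\sqrt k\,\widehat\sigma\,(\hg-\gamma_1)/\hg^{\,2}\toD\mathcal N(0,1)$. Under
\eqref{VM}, sequences $k$ satisfying {\rm(b)} exist for every $\bG$.
\end{corollary}

\noindent Next we show that the variance is optimal. We use the alternatives that
change the index and the scale of the tail above $u_n$, which are those with
respect to which Hill's estimator is efficient for complete data. For
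$h\in\mathbb R$ and large $n$, let $d\bF_{n,h}$ be proportional to
$\exp(-h\psi_{u_n}/\sqrt{I_n})\,d\bF$. This df has extreme value index
$\gamma_{n,h}:=1/(\alpha+h/\sqrt{I_n})$. Write $\EE_{n,h}$ for the expectation
under $(\bF_{n,h},\bG)$.

\begin{theorem}\label{T3}
Assume {\rm(a)} or {\rm(b)} of Corollary \ref{C2}, and let
$\mathcal L:[0,\infty]\to[0,\infty)$ be continuous and nondecreasing. Every
sequence of estimators $\widetilde\gamma_n$, even one that uses $\bG$, satisfies
\[
\sup_{\mathcal H}\,\liminf_{n\to\infty}\,\max_{h\in\mathcal H}\,
\EE_{n,h}\,\mathcal L\big(\gamma_1^{-2}\sqrt{I_n}\,|\widetilde\gamma_n-\gamma_{n,h}|\big)
\ge\EE\,\mathcal L(|\mathcal N(0,1)|),
\]
where $\mathcal H$ ranges over the finite subsets of $\mathbb R$. Equality holds
for $\hg$.
\end{theorem}

\noindent Finally, we let the threshold vary and look for the best rate. Fix
$0<\alpha_-<\alpha_+$ and a continuous nonincreasing function
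$\eta:[1,\infty)\to(0,\alpha_-/4]$ that tends to $0$ and satisfies
$\sup_x\eta(x)/\eta(ex)<\infty$. Let $\mathcal F(\eta)$ be the class of continuous
df's satisfying \eqref{VM} with $x_0=1$ and some $\alpha\in[\alpha_-,\alpha_+]$.
On this class, errors in $\alpha$ and in $\gamma_1$ are of the same order. With
$\log_+:=\max(\log,0)$, define
\[
J(u):=\EE\log_+^2\frac Xu,\qquad
r_n=r_n(\bF,\bG):=\inf_{u\ge1}\max\Big\{\eta(u),\frac1{\sqrt{nJ(u)}}\Big\}.
\]
Let $J_n(u):=n^{-1}\sum_i\log_+^2(X_i/u)$, and let $\ca(u)$ be the point of
$[\alpha_-,\alpha_+]$ closest to $\ha(u)$.

\begin{theorem}\label{T4}
There are constants $K,\kappa$ depending only on $\alpha_\pm$, and $K'$ depending
only on $\alpha_\pm$ and $\eta$, such that the following hold for every
$\bF\in\mathcal F(\eta)$ and every $\bG$.
\begin{enumerate}
\item[(i)] For all $n\ge1$, $u\ge e$ and $\delta>0$,
\[
\PP\big(|\ca(u)-\alpha|>\eta(u)+\delta\big)\le K\exp\big(-nJ(u)\delta^2/K\big).
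\]
\item[(ii)] Let $\hat\jmath$ be the largest integer $j\ge1$ with
$nJ_n(e^j)\eta^2(e^j)\ge1$, or $1$ if there is none. For all $n\ge1$ and $L>0$,
\[
\PP\big(|\ca(e^{\hat\jmath})-\alpha|>Lr_n\big)\le K'/L.
\]
\item[(iii)] Suppose that $\bF\in\mathcal F(\eta/2)$ and $\alpha>\alpha_-$. For all
large $n$ there is $\bF'\in\mathcal F(\eta)$, with index $\alpha'$ and
$r_n(\bF',\bG)\le r_n=r_n(\bF,\bG)$, such that every estimator $\widetilde\alpha$,
even one that uses $\bG$, satisfies
\[
\max\big\{\PP_{\bF}(|\widetilde\alpha-\alpha|\ge r_n/4),\;
\PP_{\bF'}(|\widetilde\alpha-\alpha'|\ge r_n/4)\big\}\ge1/3.
\]
\item[(iv)] Put $\ell:=\log\log n$, $j_n:=\lceil\log^2n\rceil$ and
$d_j:=\{\kappa\ell/(nJ_n(e^j))\}^{1/2}\in(0,\infty]$. Let $\tilde\jmath$ be the
smallest $j\in\{1,\dots,j_n\}$ such that $|\ca(e^j)-\ca(e^i)|\le4d_i$ for all
$j<i\le j_n$. This rule does not use $\eta$, and, uniformly in $\bF$ and $\bG$,
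\[
\PP\big(|\ca(e^{\tilde\jmath})-\alpha|>K'r_{n/\ell}\big)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By {\rm(ii)} and {\rm(iii)}, $r_n$ is the local minimax rate, whether $\bG$ is
known or not. For complete data, lower bounds of this kind are due to Hall and
Welsh (1984) and Drees (2001). The rule in {\rm(iv)} is the method of Lepski
(1990). For its use with complete heavy-tailed data see Drees and Kaufmann
(1998), Carpentier and Kim (2015) and Boucheron and Thomas (2015). The last two
papers show that a factor $\log\log n$ is unavoidable in their models. We do not
prove the corresponding statement under truncation.
\end{remark}

\section{\textbf{Comparison study}}\label{sec3}

\noindent The comparisons below are asymptotic. Assume first \eqref{RVG} and put
$r:=\gamma_1/\gamma_2$. Since $\PP(X>x,Y>y)\le\sF(x)\sG(y)/p$ and
$\PP(Y>y)\sim\sG(y)/p$, the tail copula of $(X,Y)$ vanishes, and $W_1,W_2$ in
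\eqref{BMN} are independent. As $\Var Z(W)=1$, \eqref{BMN} gives the variance
$c^2+c_2^2$ (see Stupfler, 2019, on the limit law of this estimator). The variance
of the Lynden-Bell integral estimator is given in Corollary 3.1 of Benchaira et
al.\ (2016a). Table \ref{tab} lists the three values.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcccccc}\hline
& $r$ & $1/9$ & $1/4$ & $3/7$ & $2/3$ & $1$ & $2$\\\hline
$\hg$ & $(1+r)^2$ & 1.23 & 1.56 & 2.04 & 2.78 & 4 & 9\\
two-Hill, $k=k'$ & $(1+r)^2+r^2$ & 1.25 & 1.63 & 2.22 & 3.22 & 5 & 13\\
Lynden-Bell & $(1+r)^2(1+r^2)/(1-r^2)^3$ & 1.30 & 2.01 & 4.44 & 23.4 & -- & --\\\hline
\end{tabular}\medskip
\caption{Asymptotic variances at the rate $\sqrt k$, divided by $\gamma_1^2$.}
\label{tab}
\end{table}

\noindent The variance of $\hg$ is the smallest for every $r>0$. At a given $k$,
its bias lies between $1$ and $(1+r)^2$ times the Lynden-Bell bias
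$\lambda/(1-\tau_1)$, so we do not claim a smaller mean squared error in every
model. The two-Hill estimator reaches the variance $c^2$ when $k/k'\to0$, but
remains subject to the bias caused by $\bG$.

This bias can affect the rate. Let $\bF$ be Pareto and
$\sG(y)=y^{-1/\gamma_2}(1+y^{-\theta})/2$ for $y\ge1$. Then $\oF$ is a positive
combination of $x^{-1/\gamma}$ and $x^{-1/\gamma-\theta}$. The conditions for
\eqref{BMN} force $\sqrt k=O(n^{\theta\gamma/(1+2\theta\gamma)})$, and the exponent
is arbitrarily small for small $\theta>0$. Theorem \ref{T2} applies with
$\eta\equiv0$ and gives the rate $\sqrt k$ for every $k\to\infty$ with $k=o(n)$. If
$\gamma_1\ge\gamma_2$, the Lynden-Bell theory does not cover this example.

To illustrate Theorem \ref{T4}, take $\eta(x)=\eta_0x^{-\omega}$ with $\omega>0$.
Then $J(u)$ is of the order of $\int_u^\infty\log^2(x/u)\sG(x)x^{-1-\alpha}dx$, and
$r_n=\eta(u)$ at the solution of $nJ(u)\eta^2(u)=1$. This gives
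\[
\begin{array}{ll}
r_n\asymp n^{-\omega/(2\omega+1/\gamma_1+1/\gamma_2)}
&\text{if }\sG(y)\asymp y^{-1/\gamma_2},\\[3pt]
\log r_n\sim-\omega\sqrt{2\log n}&\text{if }\log\bY\text{ is standard normal},\\[3pt]
r_n\sim\eta_0(\log n)^{-\omega/\theta}&\text{if }\sG(y)=\exp(-y^\theta).
\end{array}
\]

\section{\textbf{Application: excess-of-loss reinsurance premium estimation}}
\label{sec4}

\noindent For $\gamma_1<1$, the net premium of an excess-of-loss treaty with
retention $x$ is $\Pi(x):=\int_x^\infty\sF(z)\,dz$. Benchaira et al.\ (2015)
estimate it, when $\gamma_1<\gamma_2$, by extrapolating the Lynden-Bell estimator
of $\sF(X_{n-k:n})$ in the manner of Weissman (1978). We keep the extrapolation
and change the two estimators entering it. With the $S_j$ computed at the
threshold $X_{n-k:n}$, put
\[
\widehat q:=\frac{k}{k+\sum_j(1-e^{-S_j/\hg})},\qquad
\widehat\Pi(x):=\frac{\hg}{1-\hg}\,x\Big(\frac{x}{X_{n-k:n}}\Big)^{-1/\hg}\widehat q .
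\]

\begin{theorem}\label{T5}
Assume \eqref{RVG} and \eqref{SO}, with any $\gamma_1,\gamma_2>0$, and
$\sqrt k\,\bA(u_n)\to0$. Then, with $r=\gamma_1/\gamma_2$,
\[
\sqrt k\Big(\frac{\widehat q}{\sF(X_{n-k:n})}-1\Big)=W_1(1)+rZ(W_1)+\op(1)
\toD\mathcal N(0,1+r^2).
\]
If also $\gamma_1<1$ and $x_n/u_n\to\varrho\in(0,\infty)$, then
\[
\sqrt k\Big(\frac{\widehat\Pi(x_n)}{\Pi(x_n)}-1\Big)\toD\mathcal N(0,1+\zeta^2),\qquad
\zeta:=r+\frac1\gamma\Big(\log\varrho+\frac{\gamma_1}{1-\gamma_1}\Big).
\]
\end{theorem}

\begin{remark}
The corresponding variance for the Lynden-Bell estimator of $\sF(X_{n-k:n})$ is
$1/(1-r^2)$, for $r<1$ (Benchaira et al., 2015, Theorem 4.1). It exceeds $1+r^2$.
\end{remark}

\section{\textbf{Proofs}}\label{sec5}

\noindent For $a>0$, put $B(a;u):=\int_0^\infty e^{-at}g_u(t)\,dt$. Let $M(a;u)$ and
$V(a;u)$ be the mean and the variance of the density $e^{-at}g_u(t)/B(a;u)$, so
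that $\partial M/\partial a=-V$. Let $T^\circ$ and $S$ be independent, with
survival functions $\sF(ue^t)/\sF(u)$ and $g_u(t)$, and put
$w(u):=\PP(T^\circ\le S)$. The law of $\log(X/u)$ given $X>u$ is that of $T^\circ$
given $T^\circ\le S$. Also $\oF(u)=\sF(u)\sG(u)w(u)/p$, whence
\begin{equation}\label{odds}
C(u)w(u)=\oF(u)\,\bF(u)/\sF(u).
\end{equation}
We write $\iota(u):=\EE\psi_u^2(X)=\oF(u)\sigma^2(u)$, $v:=X_{n-k:n}$ and
$\sigma_n:=\sigma(u_n)$. Since $\oF$ is continuous, $\oF(u_n)=k/n$ and
$I_n=n\iota(u_n)$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013,
Section 2.8). Let $\xi_1,\dots,\xi_m$ be independent copies of a centred rv with
$\EE|\xi|^j\le j!\,s^2R^{j-2}/2$ for all $j\ge2$. Then their mean satisfies
\begin{equation}\label{Bern}
\PP(|\bar\xi|\ge y)\le2\exp\{-my^2/(2s^2+2Ry)\}.
\end{equation}
The moment condition holds if $\EE\xi^2\le s^2$ and $|\xi|\le3R$.

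\subsection{Proof of Theorem \ref{T1}}
Steps 1 to 3 use only $I_n\to\infty$, Lemma \ref{L1} and Lemma \ref{L4}(a)--(c).
They are thus valid under \eqref{RVG}, where $I_n\sim k\gamma^2$, and also under the
assumptions of Theorem \ref{T2}.\medskip

\noindent\emph{Step 1: size of the risk set.} The rv $\oF(v)$ is the $(k+1)$th
smallest of $n$ independent uniform rv's. Hence $n\oF(v)/k=1+\Op(k^{-1/2})$ and
$v\toP\infty$. By \eqref{odds}, $nC(v)w(v)/k\toP\infty$, and a fortiori
$nC(v)/k\toP\infty$. Given $v$, the $n-k-1$ pairs with $X_i<v$ form a sample from
the law of $(X,Y)$ given $X<v$. So $m=m(v)$ differs by at most one from a binomial
rv with parameters $n-k-1$ and $C(v)/(1-\oF(v))$. The mean of this binomial rv is
$nC(v)\{1+\Op(\sqrt k/n)\}$. Chebyshev's inequality gives
\begin{equation}\label{m}
\frac{m}{nC(v)}=1+\op(k^{-1/2})\qquad\text{and}\qquad\frac{m\,w(v)}{k}\toP\infty .
\end{equation}

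\noindent\emph{Step 2: the random threshold.} Let $\lambda_n:=1+k^{-1/4}$,
$u^-:=U(n/(\lambda_nk))$ and $u^+:=U(\lambda_nn/k)$. The interval $[u^-,u^+]$
contains $u_n$, and it contains $v$ with probability tending to one. Put
$\varphi(x):=\log_+(x/u^-)$. For $u\ge u^-$ we have, almost surely,
\[
\psi_u(X)=\varphi(X)-\EE[\varphi(X)\mid\min(X,u)].
\]
The $\sigma$-fields generated by $\min(X_i,u)$, $1\le i\le n$, increase with $u$.
Therefore, with $N(u):=\sum_i\psi_u(X_i)$, the process $N(u^-)-N(u)$, $u\ge u^-$, is
a right-continuous martingale with second moment $n\{\iota(u^-)-\iota(u)\}$. In
particular $\iota$ is nonincreasing. By Doob's inequality and Lemma \ref{L4}(c),
\[
\EE\sup_{u^-\le u\le u^+}|N(u)-N(u^-)|^2\le4n\{\iota(u^-)-\iota(u^+)\}=o(I_n).
\]
Since $N(v)=k\{H(v)-\nu(v)\}$ and $N(u_n)=\sqrt{I_n}Z_n$, this and Lemma
\ref{L4}(c) yield
\begin{equation}\label{hill}
\sqrt k\,\frac{H(v)-\nu(v)}{\sigma_n}=Z_n+\op(1),\qquad
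\frac{\sigma(v)}{\sigma_n}\toP1,\qquad\frac v{u_n}\toP1 .
\end{equation}
(For heavy-tailed $X$, a related passage from a random to a fixed threshold is
made by Stupfler, 2019.) By Lemma \ref{L4}(a), the Lyapunov ratio
$nI_n^{-3/2}\EE|\psi_{u_n}(X)|^3$ is $O(I_n^{-1/2})$. Thus
$Z_n\toD\mathcal N(0,1)$.\medskip

\noindent\emph{Step 3: inversion.} Let $a_n$ be a function of $v$ such that
\[
a_n\toP\alpha\qquad\text{and}\qquad
b_n:=\sqrt k\,\{\nu(v)-M(a_n;v)\}/\sigma_n=\Op(1).
\]
Put $\delta_n:=I_n^{-1/2}$, so that $\delta_n\sigma_n^2=\sigma_n/\sqrt k$. Fix
$z\in\mathbb R$ and let $a:=a_n+z\delta_n$. The mean value theorem, Lemma
\ref{L4}(b) and \eqref{hill} give
\[
M(a_n;v)-M(a;v)=z\delta_n\sigma_n^2\{1+\op(1)\}.
\]
Now apply Lemma \ref{L1} with $\delta=\epsilon\delta_n$, for a fixed $\epsilon>0$.
The exponent there is
\[
\frac{a\epsilon^2}{16}\cdot\frac{mB(a;v)}{k}\cdot\frac{V(a;v)}{\sigma_n^2},
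\]
which tends to infinity in probability by \eqref{m} and Lemma \ref{L4}(b). Hence
$M_n(a;v)-M(a;v)=\op(\delta_n\sigma_n^2)$, and
\[
D_n(z):=\frac{M(a_n;v)-M_n(a_n+z\delta_n;v)}{\delta_n\sigma_n^2}\toP z .
\]
As $D_n$ is continuous and increasing, the convergence is uniform on compact sets.
By \eqref{hill}, the equation $M_n(a_n+z\delta_n;v)=H(v)$ reads
$D_n(z)=-Z_n-b_n+\op(1)$. The right-hand side does not depend on $z$ and is
$\Op(1)$. So the equation has a root with probability tending to one, and
\begin{equation}\label{lin}
\sqrt{I_n}\,\{\ha(v)-a_n\}=-Z_n-b_n+\op(1).
\end{equation}

\noindent\emph{Step 4: consistency and bias.} Assume \eqref{RVG}. By \eqref{hill}
and Lemma \ref{L4}, $H(v)\toP\gamma$. Since $m\toP\infty$, Lemmas \ref{L1} and
\ref{L4} give $M_n(a;v)\toP1/(a+1/\gamma_2)$ for each $a>0$. This limit is strictly
decreasing and equals $\gamma$ at $a=\alpha$, so $\ha(v)\toP\alpha$.

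Assume now \eqref{SO}. Put $\beta:=-\tau_1/\gamma_1$,
\[
\Delta_u(t):=\frac{\sF(ue^t)}{\sF(u)}-e^{-\alpha t}\qquad\text{and}\qquad
\Delta(t):=\alpha^2e^{-\alpha t}\int_0^te^{-\beta s}ds .
\]
The uniform inequalities of Theorem B.2.18 in de Haan and Ferreira (2006), applied
to $x^\alpha\sF(x)$, show that for all $t_0\in\mathbb R$ and $\epsilon>0$,
\begin{equation}\label{unif}
\sup_{t\ge t_0}e^{(\alpha-\epsilon)t}\,|\Delta_u(t)/\bA(u)-\Delta(t)|\to0,\qquad
u\to\infty .
\end{equation}
Write $M=M(\alpha;u)$. By definition,
$\EE\int_0^S(t-M)\alpha e^{-\alpha t}dt=0$. Since $\Delta_u(0)=0$, an integration by
parts gives
\[
w(u)\{\nu(u)-M\}=-\EE\int_0^S(t-M)\,d\Delta_u(t)
=\EE\Big[\int_0^S\Delta_u(t)\,dt-(S-M)\Delta_u(S)\Big].
\]
Divide by $\bA(u)$. By \eqref{unif} and $M\to\gamma$, the function of $S$ in
brackets then converges uniformly to the bounded continuous function
$s\mapsto\int_0^s\Delta-(s-\gamma)\Delta(s)$. Moreover, $S$ converges in law to an
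exponential rv with mean $\gamma_2$. The limit of the expectation is therefore
\[
\int_0^\infty\Delta(t)e^{-t/\gamma_2}\Big(1-\frac{t-\gamma}{\gamma_2}\Big)dt
=\frac{\alpha^2\gamma^3(\alpha+\beta)}{(1+\gamma\beta)^2}.
\]
As $w(u)\to\alpha\gamma$, we obtain
\[
\frac{\nu(u)-M(\alpha;u)}{\bA(u)}\to
\frac{\gamma^2}{\gamma_1^2}\cdot\frac{1-\tau_1}{(1-\tau_1\gamma/\gamma_1)^2}.
\]
We have $\bA(v)/\bA(u_n)\toP1$ and $\sigma_n\to\gamma$, so Step 3 applies with
$a_n=\alpha$. By \eqref{lin} and the delta method,
\begin{equation}\label{rep}
\sqrt k\,(\hg-\gamma_1)=cZ_n
+\frac{1-\tau_1}{(1-\tau_1\gamma/\gamma_1)^2}\sqrt k\,\bA(u_n)+\op(1).
\end{equation}

\noindent\emph{Step 5: the Wiener process.} Let
$e_n(s):=\sqrt k\,\{k^{-1}\sum_i\one(\oF(X_i)<ks/n)-s\}$. On a suitable probability
space there is a standard Wiener process $W_1$ with
\begin{equation}\label{EHL}
\sup_{0<s\le2}s^{-1/4}|e_n(s)-W_1(s)|\toP0
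\end{equation}
(Einmahl et al., 2006, Proposition 3.1). With $E_i:=\log\{\oF(u_n)/\oF(X_i)\}$, we
have almost surely
\[
\int_0^1\frac{e_n(s)}s\,ds-e_n(1)=\frac1{\sqrt k}\sum_{i=1}^n(E_i-1)\one(X_i>u_n).
\]
The difference between this sum and $Z_n$ is centred. Its variance is the variance
of $E_1-\sigma_n^{-1}\log(X_1/u_n)$ given $X_1>u_n$, which tends to $0$ by
\eqref{L2conv}. Hence $Z_n=Z(W_1)+\op(1)$, and \eqref{rep} gives the
theorem.\hfill$\square$

\subsection{Proof of Corollary \ref{C1}}
Use \eqref{rep}, $Z_n\toD\mathcal N(0,1)$ and
$c=\gamma_1(1+\gamma_1/\gamma_2)$.\hfill$\square$

\subsection{Proof of Theorem \ref{T2}}
When $v$ is large enough for Lemma \ref{L3} to apply with $b=\alpha/2$, let $a_n$ be
the number $\alpha(v)$ given there. Otherwise let $a_n:=\alpha$. Then
$|a_n-\alpha|\le\eta(v)\toP0$, and $b_n=0$ with probability tending to one. The
result follows from \eqref{lin} and the delta method.\hfill$\square$

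\subsection{Proof of Corollary \ref{C2}}
By \eqref{rep} in case (a), and by Theorem \ref{T2} and $v/u_n\toP1$ in case (b),
\begin{equation}\label{eff}
\gamma_1^{-2}\sqrt{I_n}\,(\hg-\gamma_1)=Z_n+\op(1).
\end{equation}
Given $v$, the $k$ log-excesses form a sample $T_1,\dots,T_k$ with mean $\nu(v)$ and
variance $\sigma^2(v)$. By Lemma \ref{L4}(a), $k^{-1}\sum_i(T_i-\nu(v))^2/\sigma^2(v)$
has conditional mean $1$ and conditional variance $O(1/(k\sigma^2(v)))$. Further,
$(H(v)-\nu(v))^2/\sigma^2(v)$ has conditional mean $1/k$. With \eqref{hill}, this
gives $\widehat\sigma/\sigma_n\toP1$, and the first assertion follows.

For the second, recall that $J(u)=\EE\log_+^2(X/u)$ is continuous, positive and
decreases to $0$. Let $J(y_n)=n^{-1/2}$. Choose $L_n\to\infty$ with $L_n\le\sqrt n$
and $L_n\eta^2(y_n/4)\to0$, and let $y_n'\ge y_n$ solve $nJ(y_n')=L_n$. By Lemmas
\ref{L2} and \ref{L3}, $J/4\le\iota\le J$ and $J=O(\oF)$ near infinity. So
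$k:=\lceil n\oF(y_n')\rceil$ tends to infinity and is $o(n)$. Lemma \ref{L4}(c)
gives $u_n\sim y_n'$ and $I_n\asymp L_n$, so (b) holds.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}
Put $\theta:=h/\sqrt{I_n}$ and $\psi:=\psi_{u_n}(X)$. Under $(\bF_{n,h},\bG)$, one
observation has density $e^{-\theta\psi}/\EE e^{-\theta\psi}$ with respect to its law
under $(\bF,\bG)$. We have $\EE\psi=0$, $\EE\psi^2=I_n/n$ and, by Lemma
\ref{L4}(a), $\EE|\psi|^j\le j!K_0^jI_n/n$. Expanding the exponential gives
$\EE e^{-\theta\psi}=1+n^{-1}h^2\{1/2+O(|\theta|)\}$. The log-likelihood ratio of the
sample is therefore
\[
-hZ_n-h^2/2+o(1),\qquad\text{with }Z_n\toD\mathcal N(0,1).
\]
So the model is locally asymptotically normal with unit information. The parameter
satisfies $\gamma_1^{-2}\sqrt{I_n}(\gamma_{n,h}-\gamma_1)\to-h$. Under these two
properties, the stated inequality is the H\'ajek--Le Cam minimax theorem (van der
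Vaart and Wellner, 1996, Theorem 3.11.5).

By contiguity, \eqref{eff} remains true under $\bF_{n,h}$. There
$Z_n\toD\mathcal N(-h,1)$, by Le Cam's third lemma. Hence
$\gamma_1^{-2}\sqrt{I_n}(\hg-\gamma_{n,h})\toD\mathcal N(0,1)$ for each $h$. As
$\mathcal L$ is bounded and continuous, equality holds for $\hg$.\hfill$\square$

\subsection{Proof of Theorem \ref{T4}}
The constants $K$ and $K'$ may increase from line to line. Put $b:=\alpha_-/2$.
Lemmas \ref{L2} and \ref{L3} apply for every $u\ge1$. They give
$\EE\log_+^4(X/u)\le12b^{-2}J(u)$ and, with Chebyshev's inequality,
\begin{equation}\label{J}
J(1)\le\frac2{b^2},\qquad J(eu)\le e^{-b}J(u),\qquad
\PP\Big(\frac{J_n(u)}{J(u)}\notin[\tfrac12,2]\Big)\le\frac K{nJ(u)} .
\end{equation}

\noindent(i) The probability vanishes for $\delta\ge\alpha_+$. After a change of $K$,
it thus suffices to treat $\delta\le\alpha_-/4$. We omit the argument $u$, except in
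the number $\alpha(u)$ of Lemma \ref{L3}. The points $a^\pm:=\alpha(u)\pm\delta$ lie in
$[b,2\alpha_+]$. By Lemma \ref{L3}, there is $\rho\in(0,1/2]$, depending only on
$\alpha_\pm$, such that
\[
2\rho\le V(a)/\sigma^2\le1/(2\rho)\quad\text{and}\quad w\le2\alpha_+B(a),\qquad
a\in[b,2\alpha_+].
\]
Consequently $M(a^+)\le\nu-2\rho\delta\sigma^2$ and $M(a^-)\ge\nu+2\rho\delta\sigma^2$.
Suppose that $k(u)m(u)\ge1$ and that $|H-\nu|$ and $|M_n(a^\pm)-M(a^\pm)|$ are all
less than $\rho\delta\sigma^2$. Then $M_n(a^+)<H<M_n(a^-)$, so $a^-<\ha<a^+$ and
$|\ca-\alpha|\le\eta(u)+\delta$.

We bound the deviation of $H$, given $k(u)$, by \eqref{Bern} with $s^2=8\sigma^2$ and
$R=1/b$; this is allowed by Lemma \ref{L2}. We bound those of $M_n(a^\pm)$ by Lemma
\ref{L1}, with $2\rho^2\delta$ in place of $\delta$. The probability in (i) is then at
most
\[
2\,\EE\exp\{-k(u)\sigma^2\delta^2/K\}+6\,\EE\exp\{-m(u)w\sigma^2\delta^2/K\},
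\]
a bound which also accounts for the event $k(u)m(u)=0$.

A binomial rv $N$ satisfies $\EE e^{-\theta N}\le\exp\{-(1-e^{-\theta})\EE N\}$. Here
$\theta$ is bounded, since $\sigma^2\delta^2\le2\delta^2/b^2\le1/2$. Now
$\sigma^2\EE k(u)=n\iota(u)\ge nJ(u)/4$ by Lemma \ref{L2}. For $u\ge e$ we have
$\sF(u)\le e^{-b}$, so \eqref{odds} gives $w\,\EE m(u)\ge(e^b-1)\EE k(u)$. This
proves (i).\medskip

\noindent(ii) Put $\phi(j):=nJ(e^j)\eta^2(e^j)$, so that
$\phi(j+1)\le e^{-b}\phi(j)$. Let $j_1:=\min\{j\ge1:\phi(j)<2\}$. Considering
$u\le e^{j_1}$ and $u\ge e^{j_1}$ separately, we find $r_n\ge\eta(e^{j_1})/\sqrt2$. The
error never exceeds $\alpha_+$, so the claim is trivial for a large $K'$ if $j_1=1$,
if $L<1$, or if $Lr_n>\alpha_+$. We exclude these cases.

Put $j_0:=j_1-1$ and $j_2:=\min\{j\ge1:\phi(j)<1/L\}\ge2$. Then
$\eta(e^{j_0})\le K'r_n$. By \eqref{J} and Markov's inequality,
\[
\PP(\hat\jmath<j_0)\le\frac K{nJ(e^{j_0})}\le K\eta^2(e^{j_0})\le\frac{K'}L,\qquad
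\PP(\hat\jmath\ge j_2)\le\phi(j_2)<\frac1L .
\]
By (i), $e^{-x}\le1/x$ and the geometric decay of $\phi$,
\[
\sum_{1\le j<j_2}\PP\big(|\ca(e^j)-\alpha|>(1+L)\eta(e^j)\big)
\le\sum_{1\le j<j_2}\frac{K}{L^2\phi(j)}\le\frac KL .
\]
Outside these events, $|\ca(e^{\hat\jmath})-\alpha|\le2L\eta(e^{j_0})\le K'Lr_n$.
Rescaling $L$ gives (ii).\medskip

\noindent(iii) For large $n$ there is $u\ge1$ with $nJ(u)\eta^2(u)=1$. Then
$r_n=\eta(u)$, and $u\to\infty$ with $n$. Put $\delta:=r_n/2\to0$, and let $d\bF'(x)$
be proportional to $\exp\{\delta\log_+(x/u)\}\,d\bF(x)$. Then $\bF'$ satisfies
\eqref{VM} with $\alpha'=\alpha-\delta$ and
$\varepsilon'(z)=\varepsilon(z)+\delta\one(z\le u)$. Since $\delta\le\eta(z)/2$ for
$z\le u$, we have $\bF'\in\mathcal F(\eta)$ for large $n$.

With $\Lambda:=\log_+(X/u)$, the likelihood ratio of one observation is
$e^{\delta\Lambda}/\EE e^{\delta\Lambda}$. It is nondecreasing in $X$. So $J$ is at
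least as large under $\bF'$ as under $\bF$, and $r_n(\bF',\bG)\le r_n$. By Lemma
\ref{L2}, the chi-square divergence for one observation is at most
\[
\EE(e^{\delta\Lambda}-1)^2\le\delta^2\,\EE\Lambda^2e^{2\delta\Lambda}
\le\delta^2J(u)(1-2\delta/b)^{-3}=\frac{1+o(1)}{4n}.
\]
The total variation distance between the laws of the two samples is thus at most
$\frac12(e^{1/4}-1)^{1/2}+o(1)$, which is less than $1/3$ for large $n$. The events
$\{|\widetilde\alpha-\alpha|<r_n/4\}$ and $\{|\widetilde\alpha-\alpha'|<r_n/4\}$ are
disjoint. So the two probabilities in (iii) add up to at least $2/3$.\medskip

\noindent(iv) Take $\kappa:=\max(6K,\alpha_+^2)$, with $K$ as in (i), and let $n$ be so
large that $\ell\ge1$. Write $\eta_j:=\eta(e^j)$ and
$j_*:=\min\{j\ge1:nJ(e^j)<\sqrt\ell\}$. By \eqref{J} and Markov's inequality, outside
an event of probability $O(\ell^{-1/2})$,
\[
J_n(e^j)/J(e^j)\in[\tfrac12,2]\ \text{ for all }j<j_*,\qquad nJ_n(e^{j_*})\le\ell .
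\]
The second property gives $d_j\ge\alpha_+$ for $j\ge j_*$. For $j<j_*$ we apply (i)
with $\delta^2=\kappa\ell/(2nJ(e^j))\le d_j^2$. Outside a further event of probability
at most $Kj_n(\log n)^{-3}$, we get
\[
|\ca(e^j)-\alpha|\le\eta_j+d_j,\qquad1\le j\le j_n .
\]

Set $d_{j_n+1}:=\infty$ and $j^\circ:=\min\{j\ge1:\eta_j\le d_{j+1}\}$. The sequence
$\eta_j$ is nonincreasing and $d_j$ is nondecreasing. Hence
$|\ca(e^{j^\circ})-\ca(e^i)|\le4d_i$ for $j^\circ<i\le j_n$. It follows that
$\tilde\jmath\le j^\circ$ and that the error is at most $\eta_{j^\circ}+5d_{j^\circ}$.
Moreover, $\max(\eta_{j^\circ},d_{j^\circ})$ is at most $\eta_j$ for $j<j^\circ$, and at
most $d_j$ for $j>j^\circ$. Therefore
\[
|\ca(e^{\tilde\jmath})-\alpha|\le6\min_{1\le j\le j_n}\max(\eta_j,d_j).
\]

If $2r_{n/\ell}\ge\min(\eta(e),1)$, the claim is trivial. Otherwise choose $u$ such
that $\eta(u)$ and $\{\ell/(nJ(u))\}^{1/2}$ are both at most $2r_{n/\ell}$. Then $u>e$,
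and $j:=\lfloor\log u\rfloor$ satisfies $nJ(e^j)\ge\ell$. Thus $j<j_*$. By \eqref{J},
also $j\le j_n$ once $n$ exceeds a number depending only on $b$. For this $j$ we have
$\eta_j\le K'\eta(u)$ and $d_j\le2\sqrt{2\kappa}\,r_{n/\ell}$, which proves
(iv).\hfill$\square$

\subsection{Proof of Theorem \ref{T5}}
Write $\ha=\ha(v)$ and $Z=Z(W_1)$. By Theorem \ref{T1},
$\sqrt k(\ha-\alpha)=-Z/\gamma+\op(1)$. Let $w_n(a):=m^{-1}\sum_j(1-e^{-aS_j})$. By
\eqref{odds},
\[
\frac{\widehat q/(1-\widehat q)}{\sF(v)/\bF(v)}
=\frac k{n\oF(v)}\cdot\frac{nC(v)}m\cdot\frac{w(v)}{w_n(\ha)} .
\]
With $\theta_n:=n\oF(v)/k$, \eqref{EHL} gives
$\sqrt k(1-\theta_n)=e_n(\theta_n)=W_1(1)+\op(1)$. So the first factor is
$1+k^{-1/2}\{W_1(1)+\op(1)\}$. The second is $1+\op(k^{-1/2})$ by \eqref{m}.

For the third, $w(u)=\EE(1-e^{-\alpha S})-\EE\Delta_u(S)$, and the last term is
$O(|\bA(u)|)$ by \eqref{unif}. Lemma \ref{L1} and $m/k\toP\infty$ then give
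$w_n(\alpha)=w(v)+\op(k^{-1/2})$. Likewise
$w_n'(\alpha)=m^{-1}\sum_jS_je^{-\alpha S_j}\toP\gamma^2/\gamma_2$, while $w_n''$ is
bounded near $\alpha$ and $w(v)\toP\gamma/\gamma_1$. Hence the third factor is
\[
1-r\gamma(\ha-\alpha)+\op(k^{-1/2})=1+k^{-1/2}\{rZ+\op(1)\}.
\]
Since $\sF(v)\toP0$, the ratio $\widehat q/\sF(v)$ has the same expansion as the ratio
of the odds. This is the first representation.

Next, \eqref{unif} with $\epsilon<\alpha-1$ gives
\[
\Pi(x_n)=\frac{x_n(x_n/v)^{-\alpha}\,\sF(v)}{\alpha-1}\{1+\op(k^{-1/2})\}.
\]
Therefore
\[
\log\frac{\widehat\Pi(x_n)}{\Pi(x_n)}=\log\frac{\widehat q}{\sF(v)}
-\Big(\log\varrho+\frac1{\alpha-1}\Big)(\ha-\alpha)+\op(k^{-1/2})
=\frac{W_1(1)+\zeta Z+\op(1)}{\sqrt k}.
\]
Finally, $\Var Z=2-2+1=1$ and $\EE[ZW_1(1)]=1-1=0$. So $Z$ and $W_1(1)$ are independent
standard normal rv's.\hfill$\square$\bigskip

\noindent\textbf{Concluding notes}\medskip

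\noindent The pairs that straddle a high threshold describe the truncation above it
so accurately that, to first order, nothing is lost by not knowing $\bG$. This
removes the second Wiener process from the approximation of Benchaira et al.\ (2015)
and avoids the restriction $\gamma_1<\gamma_2$ of the product-limit methods. Under a
von Mises condition on $\bF$, it removes every assumption on $\bG$ except the one
needed for identifiability. Bias reduction and finite sample behaviour have not been
studied here.

\section{\textbf{Appendix}}

\begin{lemma}\label{L1}
Let $u$, $a$ and $\delta$, with $0<\delta\le a$, be constants or functions of
$X_1,\dots,X_n$. Condition on the $X_i$ and on the risk set at $u$. Then
$S_1,\dots,S_m$ are independent with survival function $g_u$. If $m\ge1$, the
conditional probability of $\{|M_n(a;u)-M(a;u)|\ge\delta V(a;u)\}$ is at most
\[
3\exp\{-a\,m\,B(a;u)V(a;u)\,\delta^2/16\}.
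\]
\end{lemma}

\begin{proof}
Given the $X_i$, the $Y_i$ are independent, and $Y_i$ has the law $\bG$ conditioned
on $[X_i,\infty]$. If $X_i\le u$, conditioning further on $Y_i>u$ gives $\bG$
conditioned on $(u,\infty]$. This is the first claim.

We omit the arguments $(a;u)$ and put
\[
\xi_j:=\int_0^{S_j}(t-M)e^{-at}dt,\qquad\chi_j:=\int_0^{S_j}e^{-at}dt .
\]
Then $M_n-M=\bar\xi/\bar\chi$, $\EE\xi_j=0$, $\EE\chi_j=B$ and $0\le a\chi_j\le1$. By
Lemma \ref{L2}, $M\le1/a$ and $V\le2/a^2$. So $\xi_j$ is a difference of two numbers
in $[0,a^{-2}]$, and $|\xi_j|\le a^{-2}$. By the Cauchy--Schwarz inequality,
\[
\EE\xi_j^2\le a^{-1}\,\EE\int_0^{S_j}(t-M)^2e^{-at}dt=BV/a .
\]
Chernoff's bound for rv's in $[0,1]$ and \eqref{Bern} give
\[
\PP(\bar\chi\le B/2)\le e^{-amB/8},\qquad
\PP(|\bar\xi|\ge\delta VB/2)\le2\exp\Big\{-\frac{amBV\delta^2}{8(1+\delta/(6a))}\Big\}.
\]
It remains to use $\delta\le a$ and $V\delta^2\le2$.
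\end{proof}

\noindent For $b>0$, let $\mathcal Q_b$ be the set of positive probability densities
$q$ on $(0,\infty)$ such that $e^{bt}q(t)$ is nonincreasing.

\begin{lemma}\label{L2}
If $T$ has a density in $\mathcal Q_b$, then $\EE T\le1/b$, $\EE T^2\le2/b^2$,
$\Var T\ge\EE T^2/4$ and, for $j\ge2$,
\[
\EE T^j\le\tfrac12\,j!\,b^{2-j}\,\EE T^2,\qquad
\EE|T-\EE T|^j\le4\,j!\,b^{2-j}\Var T .
\]
If $q_0,q_1\in\mathcal Q_b$ and $\log(q_1/q_0)$ is Lipschitz with constant $L$, then the
ratio of their variances lies between $e^{-48L/b}$ and $e^{48L/b}$.
\end{lemma}

\begin{proof}
Under the gamma density proportional to $t^je^{-bt}$, the increasing function $t$ and
the nonincreasing function $e^{bt}q(t)$ have nonpositive covariance. Thus
$\EE T^{j+1}\le(j+1)b^{-1}\EE T^j$ for $j\ge0$, which gives the bounds on $\EE T^j$.
Since $q$ is nonincreasing, Khinchine's theorem represents $T$ as the product of a
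uniform rv on $(0,1)$ and an independent rv $T'$. Hence
$(\EE T)^2\le\EE T'^2/4=3\EE T^2/4$. The bound on central moments follows from
$\EE|T-\EE T|^j\le\EE T^j+(\EE T)^j\le2\EE T^j$.

Let $h:=\log(q_1/q_0)$. For $0\le\lambda\le1$, the density proportional to
$q_0^{1-\lambda}q_1^\lambda$ belongs to $\mathcal Q_b$. Denote its mean and variance by
$\nu_\lambda$ and $V_\lambda$. Then
\[
\Big|\frac{dV_\lambda}{d\lambda}\Big|
=\big|\EE_\lambda[\{(T-\nu_\lambda)^2-V_\lambda\}\{h(T)-h(\nu_\lambda)\}]\big|
\le2L\,\EE_\lambda|T-\nu_\lambda|^3\le48LV_\lambda/b .
\]
Integration over $\lambda$ ends the proof.
\end{proof}

\begin{lemma}\label{L3}
Assume \eqref{VM}. Let $u\ge x_0$ and $0<b\le\alpha-\eta(u)$. Then, for every $\bG$:
\begin{enumerate}
\item[(a)] the density of $\log(X/u)$ given $X>u$ belongs to $\mathcal Q_b$, and each of
the functions $f=\sF,\oF,J$ satisfies $f(ue^t)\le e^{-bt}f(u)$ for $t\ge0$;
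\item[(b)] there is a number $\alpha(u)$ with $M(\alpha(u);u)=\nu(u)$ and
$|\alpha(u)-\alpha|\le\eta(u)$;
\item[(c)] $|\log\{V(a;u)/\sigma^2(u)\}|\le48\{|a-\alpha|+\eta(u)\}/b$ for $a\ge b$;
\item[(d)] $w(u)\le a'B(a;u)$ whenever $0<a\le a'$ and $a'\ge\alpha+\eta(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $q^\circ$ of $T^\circ$ is proportional to
$\exp\{-\alpha t-\int_0^t\varepsilon(ue^s)ds\}$. Thus
\[
e^{-(\alpha+\eta(u))t}\le q^\circ(s+t)/q^\circ(s)\le e^{-(\alpha-\eta(u))t},\qquad s,t\ge0 .
\]
The density $q$ in (a) is proportional to $q^\circ g_u$, and $g_u$ is nonincreasing.
So $q(s+t)\le e^{-bt}q(s)$, and (a) follows by integration in $s$.

The ratio of $q(t)$ to $e^{-at}g_u(t)$ is nondecreasing for $a=\alpha+\eta(u)$ and
nonincreasing for $a=\alpha-\eta(u)$. Hence
$M(\alpha+\eta(u);u)\le\nu(u)\le M(\alpha-\eta(u);u)$, which gives (b). For any $a$, the
logarithm of this ratio is Lipschitz with constant $|a-\alpha|+\eta(u)$. So (c) follows
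from Lemma \ref{L2}.

Finally, $\PP(T^\circ>t)\ge e^{-a't}$. Therefore
$w(u)\le\EE(1-e^{-a'S})=a'B(a';u)\le a'B(a;u)$.
\end{proof}

\begin{lemma}\label{L4}
Assume either \eqref{RVG} or \eqref{VM}. Then:
\begin{enumerate}
\item[(a)] there is $K_0$ such that $\EE[|\psi_u(X)|^j\mid X>u]\le j!K_0^j\sigma^2(u)$ for
all $j\ge2$ and all large $u$;
\item[(b)] $V(a;u)/\sigma^2(u)\to1$ and $w(u)=O(B(a;u))$, as $u\to\infty$ and $a\to\alpha$;
\item[(c)] $U(\lambda t)/U(t)\to1$ and $\iota(U(\lambda t))/\iota(U(t))\to1$, as $t\to\infty$
and $\lambda\to1$.
\end{enumerate}
Under \eqref{RVG} we also have, as $u\to\infty$, that $w(u)\to\gamma/\gamma_1$, that
$\nu(u)$ and $\sigma(u)$ tend to $\gamma$, and that $B(a;u)$, $M(a;u)$ and $V(a;u)^{1/2}$
tend to $1/(a+1/\gamma_2)$, locally uniformly in $a>0$. Moreover,
\begin{equation}\label{L2conv}
\EE\Big[\Big(\log\frac Xu-\gamma\log\frac{\oF(u)}{\oF(X)}\Big)^2\,\Big|\,X>u\Big]\to0 .
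\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{RVG}. As $u\to\infty$, $T^\circ$ and $S$ converge in law to independent
exponential rv's with means $\gamma_1$ and $\gamma_2$. So $w(u)\to\gamma/\gamma_1$, and
$\oF=\sF\,\sG\,w/p$ is regularly varying with index $-1/\gamma$. The limits of $B$, $M$
and $V$ follow by dominated convergence.

Given $X>u$, the rv $E:=\log\{\oF(u)/\oF(X)\}$ is standard exponential. Put
$T:=\log(X/u)$. Potter's bounds (de Haan and Ferreira, 2006, Proposition B.1.9) give
$|E-T/\gamma|\le\epsilon(1+T)$ for any $\epsilon>0$ and all large $u$. In particular,
$T\le1+2\gamma E$ for large $u$. This yields \eqref{L2conv}, the limits of $\nu$ and
$\sigma$, and then (a) and (b). Part (c) holds because $U$ is regularly varying and
$\iota(U(t))\sim\gamma^2/t$.

Assume now \eqref{VM} and take $b=\alpha/2$. Parts (a) and (b) follow from Lemmas
\ref{L2} and \ref{L3}. In (c) it suffices, by symmetry, to compare $U(1/s)$ with
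$U(1/(\lambda s))$ for $\lambda\downarrow1$ and $s\downarrow0$. The density of $\log X$ is
eventually positive and nonincreasing. So $Q(s):=\log U(1/s)$ is the inverse of a
convex decreasing function, and is itself convex and decreasing near $0$. Lemma
\ref{L3}(a) gives $0\le Q(s)-Q(\lambda s)\le b^{-1}\log\lambda$, which is the first
claim of (c).

For the second, let $m_i(s):=\int_0^s\{Q(y)-Q(s)\}^i\,dy$, $i=1,2$. By convexity,
$Q(\lambda y)-Q(\lambda s)\le\lambda\{Q(y)-Q(s)\}$ for $y<s$. Hence
\[
m_i(s)\le m_i(\lambda s)\le\lambda^{i+1}m_i(s).
\]
Now $\iota(U(1/s))=m_2(s)-m_1^2(s)/s$, and this is at least $m_2(s)/4$ by Lemma
\ref{L2}. Replacing $s$ by $\lambda s$ changes each of the two terms by $o(m_2(s))$,
which proves the claim.
\end{proof}

\end{document}
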